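# POLICY EFFECTS UNDER DYNAMIC NETWORK INTERFERENCE AT A RATE FREE OF NETWORK SIZE AND HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long interventions on many peers make assignment weights grow exponentially, and feedback can amplify small errors in a learned exposure map. The orthogonal expansion for DyNICL holds the network size $N$ and horizon $T$ fixed and retains a first-order exposure drift. We prove an expansion for the same effects whose constants do not depend on $N$, $T$, or the number of actionable peers. The estimator corrects each local mechanism by least squares and then evaluates the g-formula. Its remainder consists of product and quadratic terms, and no mixing condition is needed. For binary networks with positivity and boundedly many candidate parents per variable, the exposure maps may be unknown and different at every unit and time. In that case the drift vanishes, the influence function is efficient, and $R\gtrsim\log(NT)$ trajectories give a remainder of order $1/R$. A matching lower bound determines the sample complexity.

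## 1 INTRODUCTION

An intervention on a unit's peers changes their outcomes, which change later treatments elsewhere in the network. Over a long window, every local mechanism can contribute to the effect on a single unit.

Anonymous (2027), hereafter the DyNICL paper, defines such effects through values $\Psi_t^g$ of partial assignment regimes. Its main result, Theorem B.13, states that a cross-fitted augmented estimator satisfies

$$\widehat\Psi_t^{g,\mathrm{Aug}}-\Psi_t^g=\frac1R\sum_{r=1}^R\varphi^{\mathrm{Aug}}(O_r)+O_p(\mathfrak R_{q,p,t})+O_p(\epsilon_\phi)+o_p(R^{-1/2}), \tag{1}$$

where $\mathfrak R_{q,p,t}$ is a product of nuisance errors and $\epsilon_\phi$ is the exposure error.

Three restrictions limit this result. Inference requires $\epsilon_\phi=o(R^{-1/2})$, which is faster than a parametric rate. The network and horizon cannot grow with $R$. The variance of $\varphi^{\mathrm{Aug}}$ can be exponential in the number of intervened treatments.

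Fitting every local mechanism avoids cumulative weights, but introduces $2NT$ estimation errors. When $NT\gg R$, the fitted trajectory law can be nearly singular to the true law. We show that it nevertheless estimates each fixed policy value at rate $R^{-1/2}$. The local errors form a martingale, and the outcome's variance bounds their total weight however the dynamics propagate them.

This paper contributes the following.

- We prove a finite-sample expansion that is uniform in network size, policy window, and actionable set (Theorem 4.1).
- For binary networks with bounded candidate parent sets, we remove both nuisance remainders in (1) and obtain efficient inference with $NT$ as large as $e^{o(R)}$ (Corollary 5.1). Smooth continuous outcomes permit polynomial growth (Corollary 5.2).
- We show that accuracy $\xi$ requires, and is achieved with, order $D(\xi^{-2}+\log N)$ trajectories, where $D$ measures the rarity of local configurations (Theorem 5.3).

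These gains use two conditions that (1) does not: two-sided bounds on transition densities, and feature dictionaries that approximate the local mechanisms.

## 2 RELATED WORK

**Longitudinal and network estimation.** The g-formula is due to Robins (1986). Van der Laan (2014) uses local mechanisms to estimate longitudinal network effects at a fixed horizon; see also Ogburn et al. (2024). Li & Liu (2026) give doubly robust longitudinal inference from one network under specified exposure summaries and high-level nuisance and dependence conditions. Huber et al. (2026) study learned exposure maps. Bias correction for unit-specific parameters (Beyhum et al., 2026) addresses panel averages, whereas our targets compose many estimated mechanisms.

**Graphical models and policy evaluation.** For a fixed graph, the efficient influence function and the efficiency of the discrete g-formula are known (Rotnitzky & Smucler, 2020; Guo et al., 2023). Our contribution is uniformity in the graph. The closest finite-sample bounds known to us grow polynomially in the number of variables. They concern learning an interventional law (Bhattacharyya et al., 2020), selecting an intervention (Yabe et al., 2018), and factored policy evaluation (Hallak et al., 2015). Tabular and linear policy evaluation (Yin & Wang, 2020; Duan et al., 2020) requires coverage of the joint state or of features describing its transitions. Here the joint state has exponentially many values.

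**Proof techniques.** Telescoping over fitted kernels, and substituting the true kernel on a bad event, follow Yin & Wang (2020). The product form of series bias appears in Newey & Robins (2018). Our additional step is an induction over all test functions at once. It resembles the proof of Bonami's lemma (O'Donnell, 2014) and extends variance bounds for products of empirical measures (Kuntz et al., 2022) to dependent variables under intervention. The lower bound combines moment matching, used for treatment effects by Zeng et al. (2024), with noisy majority gates (von Neumann, 1956).

## 3 PROBLEM SETUP

### 3.1 Trajectories and Local Mechanisms

As in the DyNICL paper, we condition on the proxy graph and exogenous covariates. List a trajectory's $n=2NT$ treatments and outcomes as $O=(X_1,\dots,X_n)$ in temporal order, with treatments first within each step. Write $H_v=(X_1,\dots,X_{v-1})$, and let $K_v(\cdot\mid h)$ be the law of $X_v$ given $H_v=h$. No parameters need be shared between these kernels.

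**Assumption 3.1** (Sampling). The trajectories $O_1,\dots,O_R$ are independent with common law $P$. Treatments are binary and, within a time step, independent given the preceding history. Outcomes are real and bounded.

**Assumption 3.2** (Positivity). Each $K_v$ has a density $k_v$ with respect to a probability measure $m_v$, and $B^{-1}\le k_v(x\mid h)\le B$. For binary variables, $m_v$ is uniform.

### 3.2 Regimes and Effects

A regime replaces the kernels of any set of treatments by known kernels. The other variables are called *natural*. Under consistency and sequential exchangeability, the resulting law is the counterfactual law (Robins, 1986). We consider finite linear combinations

$$\Theta=\sum_a\lambda_a\,\nu^a[f_a], \tag{2}$$

where each $\nu^a$ is a regime law and each $f_a$ is bounded. Taking $a=i$, $\lambda_i=1/N$, $f_i=Y_{i,t}$, and unit $i$'s partial regime gives $\Psi_t^g$. Focal values, network-wide policies, and the direct, peer, total, and interaction contrasts also have this form.

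### 3.3 The Scale of a Target

Define conditional expectations pointwise by integrating the later kernels. For a variable $v$ that is natural under $\nu^a$, put

$$G_{av}(h,x)=\nu^a[f_a\mid H_v=h,X_v=x]-\nu^a[f_a\mid H_v=h].$$

Set $G_{av}=0$ for intervened variables, and let

$$s_{av}^2=\nu^a[G_{av}^2],\qquad \omega_v=\sum_a|\lambda_a|s_{av},\qquad \Omega^2=\sum_v\omega_v^2.$$

Orthogonality of martingale increments and Minkowski's inequality give

$$\sum_vs_{av}^2\le\operatorname{Var}_{\nu^a}(f_a),\qquad \Omega\le\sum_a|\lambda_a|\operatorname{sd}_{\nu^a}(f_a). \tag{3}$$

Thus, for outcomes in $[0,1]$, every focal or network value has $\Omega\le1/2$, whatever the dynamics. Under contraction, a network value has $\Omega=O(N^{-1/2})$ (Lemma B.4).

## 4 METHODOLOGY

### 4.1 Pilot Models and Dictionaries

For each variable, fix a pilot $K_v^\circ$ and a dictionary $b_v(h)\in\mathbb R^{d_v}$ whose span contains the constants. The pilot is either zero or a probability kernel with bounded density $k_v^\circ$. Both objects may use a learned exposure map. If they are trained on separate trajectories, all statements below are conditional on that training.

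Let $U_v$ be a statistic of $H_v$ through which $k_v$, $k_v^\circ$, and $b_v$ factor. The choice $U_v=H_v$ is always available.

**Assumption 4.0** (Local coverage). Each $\Sigma_v=\mathbb E_P[b_vb_v^\top]$ is invertible, and $b_v(h)^\top\Sigma_v^{-1}b_v(h)\le D$ for all $h$.

Let $\Gamma$ be the smallest constant with $\nu^a[b_vb_v^\top]\preceq\Gamma\Sigma_v$ for all $a,v$. Then $1\le\Gamma\le D$. For indicators of local configurations, $D$ can be taken as the reciprocal of the smallest configuration probability.

### 4.2 The Corrected G-Formula

Write $b_{vr}=b_v(H_{r,v})$ and $\widehat\Sigma_v=R^{-1}\sum_rb_{vr}b_{vr}^\top$. Regressing the pilot residual on the dictionary gives

$$\widehat K_v(A\mid h)=K_v^\circ(A\mid h)+\frac1R\sum_{r=1}^Rb_v(h)^\top\widehat\Sigma_v^{-1}b_{vr}\big\{\mathbf 1(X_{r,v}\in A)-K_v^\circ(A\mid H_{r,v})\big\}. \tag{4}$$

This is a possibly signed kernel of mass one. Substitute it for every natural kernel in $\nu^a$ to obtain $\widehat\nu^a$, and set $\widehat\Theta=\sum_a\lambda_a\widehat\nu^a[f_a]$. If some $\widehat\Sigma_v$ is singular, return zero. All $n$ regressions use the same $R$ trajectories.

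When $b_v$ lists the indicators of all values of $U_v$, the pilot cancels. Equation (4) then draws $X_v$ from a uniformly chosen observed trajectory with the same local configuration. For outcomes in $[0,1]$, evaluating a focal value by $M$ forward simulations adds variance at most $1/(4M)$.

### 4.3 The Uniform Expansion

Let $\Pi_v$ be the $L_2(P)$ projection onto the span of $b_v$, applied separately for each $x$. Only the pilot error outside this span matters:

$$\delta_v=(I-\Pi_v)(k_v-k_v^\circ),\qquad \eta_v=\sup_h\|\delta_v(\cdot\mid h)\|_{L_2(m_v)},\qquad \eta^2=\sum_v\eta_v^2.$$

Let $w_{av}$ be the density ratio of $H_v$ under $\nu^a$ and $P$. Define the target's local sensitivity and its approximation error by

$$\gamma_v(u,x)=\sum_a\lambda_a\mathbb E_P[w_{av}G_{av}(H_v,x)\mid U_v=u],\qquad \zeta^2=\sum_v\|(I-\Pi_v)\gamma_v\|_{L_2(P\otimes m_v)}^2.$$

These quantities are used only in the analysis. The influence function is

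$$\varphi(O)=\sum_v\Big\{\Pi_v\gamma_v(U_v,X_v)-\int\Pi_v\gamma_v(U_v,x)K_v(dx\mid H_v)\Big\}. \tag{5}$$

**Theorem 4.1** (Expansion uniform in network size and horizon). *Suppose Assumptions 3.1, 3.2, and 4.0 hold. Let $p=2$, or let all variables be binary and $p\ge2$. Put $\varepsilon=\sqrt{p/R}+\eta$. There are constants $c,C>0$, depending only on $B$, such that if $\varepsilon\sqrt D\le c$, then*

$$\widehat\Theta-\Theta=\frac1R\sum_{r=1}^R\varphi(O_r)-\mathfrak B+\rho, \tag{6}$$

*where $\mathbb E\varphi=0$, the term $\mathfrak B$ is deterministic, and*

$$\operatorname{Var}(\varphi)\le B^2\Gamma\Omega^2,\qquad |\mathfrak B|\le\eta\min\{\zeta,\sqrt B\,\Omega\},\qquad \|\mathbf 1_{\mathcal E}\rho\|_p\le C\Omega\sqrt{\Gamma D}\,\varepsilon^2.$$

*The event $\mathcal E=\bigcap_v\{\widehat\Sigma_v\succeq\Sigma_v/2\}$ has probability at least $1-nDe^{-R/(8D)}$. Moreover,*

$$\|\mathbf 1_{\mathcal E}(\widehat\Theta-\Theta)\|_p\le C\Omega\sqrt\Gamma\,\varepsilon. \tag{7}$$

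*If $\zeta=0$, then $\varphi$ is efficient in the model where each $K_v$ is an unrestricted kernel of $U_v$.*

Exposure error enters (6) only through $\eta$. It contributes a product with $\zeta$ and second-order terms. If the dictionary spans the pilot error, it contributes nothing to the remainder, even when the learned exposure is inconsistent.

## 5 CONSEQUENCES AND OPTIMALITY

### 5.1 Arbitrary Exposure Maps on Binary Networks

Suppose all variables are binary, with conditional probabilities in $[\kappa,1-\kappa]$. Each depends in an unknown way on at most $\Delta$ known candidate parents, such as lagged treatments and outcomes along the proxy graph. Variables of the same type and time are not parents of one another. Out-degrees are unrestricted. Take $U_v$ to be the parent configuration and $b_v$ its indicators.

**Corollary 5.1** (Drift-free inference). *In this setting $\eta=\zeta=0$. With constants depending only on $\kappa$ and $\Delta$, the following hold.*

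*(a) Let $\alpha\in(0,1)$, $\ell=\log(16NT/\alpha)$, and $R\ge C\ell$. Fix four regimes for each unit and target time, with arbitrary windows and actionable sets. With probability at least $1-\alpha$, all $4NT$ focal values satisfy*

$$|\widehat\Theta-\Theta|\le C\sqrt{\ell/R},\qquad \Big|\widehat\Theta-\Theta-\frac1R\sum_r\varphi(O_r)\Big|\le C\ell/R.$$

*The same bounds hold for their network averages and the four effect contrasts.*

*(b) For a target (2), put $\sigma^2=\operatorname{Var}(\varphi)$. If $R/\log(2NT)\to\infty$ and $\Omega/\sigma=o(\sqrt R)$, then*

$$\sqrt R(\widehat\Theta-\Theta)/\sigma\rightsquigarrow N(0,1).$$

*For fixed $J\ge2$, Student's interval computed from estimates on $J$ disjoint equal batches has asymptotically exact coverage.*

*(c) The ratio $\Omega/\sigma$ is bounded for every focal value. It is also bounded for network values when $\|\Lambda\|_{\mathrm{op}}$ in Lemma B.4 is bounded away from one. Their rate is then $(NR)^{-1/2}$.*

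For comparison with (1), let natural treatments be fair coins, and treat $S$ peers with probability $0.7$ for $L$ steps. The terminal cumulative weight has second moment at least $1.16^{SL}$. Conditioning on everything before the terminal outcomes gives

$$\operatorname{Var}(\varphi^{\mathrm{Aug}})\ge\kappa(1-\kappa)\,1.16^{SL}/N.$$

The variance in (6) is at most $C$ for all $S,L$, and is $O(1/N)$ under contraction.

Additional structure reduces the cost of large parent sets. Suppose a success probability is affine in $\Delta$ treatments from one earlier step, with unknown edge weights. Their covariance is at least $\kappa(1-\kappa)I$, so the affine dictionary has leverage at most $1+\Delta/\{\kappa(1-\kappa)\}$.

### 5.2 Continuous Outcomes

**Corollary 5.2** (Smooth mechanisms). *Let outcomes lie in $[0,1]$, with every $m_v$ uniform and $B$ fixed. Suppose each variable has boundedly many known candidate parents, at most $q\ge1$ of them continuous. Suppose $k_v$ lies in a fixed Hölder ball of order $\beta$ in those continuous parents, uniformly in its other arguments. If $NT=O(R^\vartheta)$ with $0\le\vartheta<2\beta/q-1$, then piecewise-polynomial dictionaries and a zero pilot give*

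$$\widehat\Theta-\Theta=\frac1R\sum_r\varphi(O_r)+o_p(\Omega R^{-1/2}),\qquad \operatorname{Var}(\varphi)=O(\Omega^2),$$

*for all windows and actionable sets.*

### 5.3 Optimal Sample Complexity

Consider binary laws satisfying Assumption 3.1, with conditional probabilities in $[0.1,0.9]$. Require their kernels to lie in the span of given indicator dictionaries with leverage at most $D$. Let $R^\star$ be the smallest $R$ such that, for every choice of dictionaries, partial regimes, and target time, some estimator has $\mathbb E|\widehat\Psi-\Psi_t^g|\le\xi$ throughout this class.

**Theorem 5.3** (Sample complexity). *For sufficiently large $N$, $\log N\le T\le N$, $1000\le D\le N$, and $0<\xi\le1/25$,*

$$R^\star\asymp D\big(\xi^{-2}+\log N\big),$$

*with universal constants. The corrected g-formula, clipped to $[0,1]$, attains this order.*

## 6 CONCLUSION

Correcting local mechanisms gives an expansion uniform in network size, horizon, and number of actionable peers, without restricting how perturbations spread. With saturated dictionaries it is efficient and has no exposure drift, and its sample complexity is optimal.

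The theorem does not contain every case of (1). The density bounds exclude Gaussian location noise, and $\eta$ is a uniform approximation error summed over mechanisms. Arbitrary exposure maps can make $D$ exponential in the number of candidate parents. We make no computational claim for signed fitted kernels.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Appendix B proves the upper bounds and states the two concentration inequalities they use. Appendix C proves Theorem 5.3.

## A NOTATION

**Data.** The sigma-field $\mathcal F_v$ contains the first $v$ variables of all $R$ trajectories. The event $\mathcal E_v=\{\widehat\Sigma_v\succeq\Sigma_v/2\}$ belongs to $\mathcal F_{v-1}$. Expressions multiplied by $\mathbf 1_{\mathcal E_v}$ are zero off that event.

**Norms.** For vector-valued functions of $x$, write $\langle F,F'\rangle_v=\int F^\top F'\,dm_v$, with norm $|F|_v$. For random $F$, put $\|F\|_{v,p}=(\mathbb E|F|_v^p)^{1/p}$.

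**Normalization.** Equation (4) is invariant under invertible linear changes of dictionary. We therefore take $\Sigma_v=I$, so $|b_v|^2\le D$ and $d_v=\mathbb E|b_v|^2\le D$.

## B ESTIMATION THEORY

### B.1 Sampling Bounds

We use two published inequalities. First, martingale differences $y_j$ in a separable Hilbert space satisfy, for $p\ge2$ and a universal $C$ (Pinelis, 1994, Theorem 4.1),

$$\Big\|\sum_jy_j\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_j\mathbb E[|y_j|^2\mid\text{past}]\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_j|y_j|\big\|_p. \tag{8}$$

Second, consider independent positive semidefinite $d\times d$ matrices of norm at most $D$ whose sum has mean $RI$. The smallest eigenvalue of the sum is below $R/2$ with probability at most $de^{-R/(8D)}$ (Tropp, 2012, Theorem 1.1). A union bound gives the stated probability of $\mathcal E$.

For an $\mathcal F_{v-1}$-measurable function $Q_v$ of $x$ with values in $\mathbb R^{d_v}$, define

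$$M_v(Q_v)=\frac{\mathbf 1_{\mathcal E_v}}R\sum_rb_{vr}^\top\widehat\Sigma_v^{-1}\Big\{Q_v(X_{r,v})-\int Q_v\,dK_v(\cdot\mid H_{r,v})\Big\}.$$

Also put

$$c_v(x)=\frac{\mathbf 1_{\mathcal E_v}}R\,\widehat\Sigma_v^{-1}\sum_rb_{vr}\delta_v(x\mid H_{r,v}).$$

**Lemma B.1** (Local errors). *Let $p$ be as in Theorem 4.1, with $pD\le R$. For a constant $C_0$ depending only on $B$, and every deterministic $F$,*

$$\Big\|\sum_vM_v(Q_v)\Big\|_p\le C_0\sqrt{p/R}\,\Big(\sum_v\|Q_v\|_{v,p}^2\Big)^{1/2}, \tag{9}$$

$$\|(I-\widehat\Sigma_v)F\|_{v,p}\le C_0\sqrt{pD/R}\,|F|_v, \tag{10}$$

$$|c_v|_v\le\sqrt2\,\eta_v,\qquad \|c_v\|_{v,p}\le C_0\sqrt{pD/R}\,\eta_v. \tag{11}$$

*Proof.* Order the summands in (9) lexicographically by $(v,r)$. Independence of trajectories makes them martingale differences. Since $k_v\le B$, the conditional variances for a given $v$ sum to at most

$$\frac{B\mathbf 1_{\mathcal E_v}}{R^2}\sum_r\int(b_{vr}^\top\widehat\Sigma_v^{-1}Q_v)^2dm_v=\frac{B\mathbf 1_{\mathcal E_v}}R\int Q_v^\top\widehat\Sigma_v^{-1}Q_v\,dm_v\le\frac{2B}R|Q_v|_v^2.$$

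This proves (9) for $p=2$. For binary variables, $\max_x|Q_v(x)|\le\sqrt2|Q_v|_v$, so each summand is at most $6\sqrt D|Q_v|_v/R$ in absolute value. Apply (8), the inequality $p\sqrt D/R\le\sqrt{p/R}$, and Minkowski's inequality in $L_{p/2}$.

The functions $(b_{vr}b_{vr}^\top-I)F$ are independent and centered. Their norms are at most $D|F|_v$, and their second moments are at most $D|F|_v^2$. Thus (8) gives (10).

Least squares contracts the empirical norm, so

$$c_v(x)^\top\widehat\Sigma_vc_v(x)\le R^{-1}\sum_r\delta_v(x\mid H_{r,v})^2.$$

Integration gives the first part of (11). The functions $b_{vr}\delta_v(\cdot\mid H_{r,v})$ are centered by the definition of $\Pi_v$ and have norm at most $\sqrt D\eta_v$. Since $\|\widehat\Sigma_v^{-1}\|_{\mathrm{op}}\le2$ on $\mathcal E_v$, (8) gives the second part. □

### B.2 Stability of the Fitted Regime Law

Fix one regime law $\nu$. Construct $\widetilde\nu$ by using, at each natural variable, $\widehat K_v$ on $\mathcal E_v$ and $K_v$ otherwise. Then $\widetilde\nu=\widehat\nu$ on $\mathcal E$. All its kernels have mass one and deterministically bounded total variation. Hence, for a bounded function $f$ of $H_v$, the variable $\widetilde\nu[f]$ is bounded and $\mathcal F_{v-1}$-measurable.

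For any bounded $f$, define $G_v$ and $s_v$ as in Section 3.3, and set

$$F_v(x)=\nu[b_vG_v(\cdot,x)],\qquad \widetilde F_v(x)=\widetilde\nu[b_vG_v(\cdot,x)],$$

$$e_v(h)=\int\delta_v(x\mid h)G_v(h,x)\,m_v(dx).$$

**Lemma B.2** (Exact decomposition). *For every bounded $f$,*

$$\widetilde\nu[f]-\nu[f]=\sum_v\Big\{M_v(\widetilde F_v)+\langle c_v,\widetilde F_v\rangle_v-\mathbf 1_{\mathcal E_v}\widetilde\nu[e_v]\Big\}. \tag{12}$$

*Proof.* Write $f-\nu[f]$ as the sum of its martingale increments under $\nu$, and apply $\widetilde\nu$. An increment integrates to zero whenever its kernel is unchanged. It remains to consider a natural $v$ on $\mathcal E_v$.

Write $k_v-k_v^\circ=b_v^\top\theta_v+\delta_v$. Because $\int G_v\,dK_v=0$, the first term of (4) contributes

$$\widetilde\nu\Big[\int G_v\,dK_v^\circ\Big]=-\langle\theta_v,\widetilde F_v\rangle_v-\widetilde\nu[e_v].$$

The second term contributes

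$$\frac1R\sum_rb_{vr}^\top\widehat\Sigma_v^{-1}\Big\{\widetilde F_v(X_{r,v})-\int\widetilde F_v\,dK_v^\circ(\cdot\mid H_{r,v})\Big\}.$$

Adding and subtracting $K_v$ shows that this equals $M_v(\widetilde F_v)+\langle\theta_v+c_v,\widetilde F_v\rangle_v$. The terms containing $\theta_v$ cancel. □

The coefficients in (12) are themselves fitted expectations, but of functions of earlier variables. This permits an induction that loses no factor from one variable to the next.

**Proposition B.3** (Stability without mixing). *Let $C_1=(2C_0+5)\sqrt B$, suppose $C_1\varepsilon\sqrt D\le1$, and put $\tau=C_1\varepsilon\sqrt\Gamma$. Every bounded $f$ satisfies*

$$\|\widetilde\nu[f]-\nu[f]\|_p\le\tau\operatorname{sd}_\nu(f). \tag{13}$$

*Proof.* The hypothesis implies $pD\le R$. We prove (13) simultaneously for all bounded functions of the first $w$ variables, by induction on $w$. The case $w=0$ is immediate.

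Let $f$ depend on the first $w$ variables. Only $v\le w$ contribute to (12). The lower density bound gives

$$\int\nu[G_v(\cdot,x)^2]\,m_v(dx)\le Bs_v^2.$$

For a unit vector $z$, Cauchy–Schwarz gives $(z^\top F_v(x))^2\le\Gamma\nu[G_v(\cdot,x)^2]$. Applying Cauchy–Schwarz also to $e_v$, we obtain

$$|F_v|_v\le\sqrt{B\Gamma}\,s_v,\qquad \nu[e_v^2]^{1/2}\le\sqrt B\,\eta_vs_v. \tag{14}$$

The function $e_v$ and each coordinate of $b_vG_v(\cdot,x)$ are bounded functions of the first $w-1$ variables. The induction hypothesis and Minkowski's inequality in $L_{p/2}$ give

$$\|\widetilde F_v-F_v\|_{v,p}^2\le\tau^2\int\nu[|b_v|^2G_v(\cdot,x)^2]\,m_v(dx)\le\tau^2BDs_v^2, \tag{15}$$

$$\|(\widetilde\nu-\nu)[e_v]\|_p\le\tau\sqrt B\,\eta_vs_v. \tag{16}$$

Since $\tau\sqrt D\le\sqrt\Gamma$ and $D,\Gamma\ge1$, these bounds imply

$$\|\widetilde F_v\|_{v,p}\le2\sqrt{B\Gamma}\,s_v,\qquad \|\widetilde\nu[e_v]\|_p\le2\sqrt{B\Gamma}\,\eta_vs_v. \tag{17}$$

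Substitute (9), (11), and (17) into (12):

$$\|\widetilde\nu[f]-\nu[f]\|_p\le\sqrt{B\Gamma}\,\Big\{2C_0\sqrt{p/R}\,\Big(\sum_vs_v^2\Big)^{1/2}+(2+2\sqrt2)\sum_v\eta_vs_v\Big\}.$$

By Cauchy–Schwarz and (3), the right side is at most $\tau\operatorname{sd}_\nu(f)$. This closes the induction, and also establishes (14)–(17) for every bounded $f$. □

### B.3 Proof of Theorem 4.1

Take $c=1/C_1$ and restore the index $a$.

**Total error.** Sum (12) with coefficients $\lambda_a$. By (17),

$$\Big\|\sum_a\lambda_a\widetilde F_{av}\Big\|_{v,p}\le2\sqrt{B\Gamma}\,\omega_v.$$

Bound the martingale by (9). The other terms have total norm at most $C\sqrt\Gamma\sum_v\eta_v\omega_v\le C\sqrt\Gamma\eta\Omega$. This proves (7).

**Linear term.** Put $\overline F_v=\sum_a\lambda_aF_{av}$. Change of measure gives $\overline F_v(x)=\mathbb E_P[b_v\gamma_v(U_v,x)]$, so $\Pi_v\gamma_v=b_v^\top\overline F_v$. The summands of (5) are martingale differences. Therefore $\mathbb E\varphi=0$ and, by (14),

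$$\operatorname{Var}(\varphi)\le B\sum_v|\overline F_v|_v^2\le B^2\Gamma\Omega^2.$$

On $\mathcal E$, we also have $R^{-1}\sum_r\varphi(O_r)=\sum_vM_v(\widehat\Sigma_v\overline F_v)$.

**Product term.** Define $\mathfrak B=\sum_{a,v}\lambda_a\nu^a[e_{av}]$. Equation (14) gives $|\mathfrak B|\le\sqrt B\eta\Omega$. Change of measure and orthogonality of $\delta_v$ to the dictionary give

$$\mathfrak B=\sum_v\langle\delta_v,\gamma_v\rangle_{P\otimes m_v}=\sum_v\langle\delta_v,(I-\Pi_v)\gamma_v\rangle_{P\otimes m_v}.$$

Hence $|\mathfrak B|\le\eta\zeta$.

**Remainder.** On $\mathcal E$, subtracting these two terms from (12) leaves

$$\rho=\sum_vM_v(Q_v)+\sum_{a,v}\lambda_a\Big\{\langle c_v,F_{av}\rangle_v+\langle c_v,\widetilde F_{av}-F_{av}\rangle_v-(\widetilde\nu^a-\nu^a)[e_{av}]\Big\},$$

where

$$Q_v=\sum_a\lambda_a(\widetilde F_{av}-F_{av})+(I-\widehat\Sigma_v)\overline F_v.$$

We bound this expression on the whole probability space. By (10), (14), and (15), $\|Q_v\|_{v,p}\le C\varepsilon\sqrt{\Gamma D}\,\omega_v$. Thus (9) bounds the first sum by $C\sqrt{p/R}\,\varepsilon\sqrt{\Gamma D}\,\Omega$.

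Each term in braces has $L_p$ norm at most $C\varepsilon\sqrt{\Gamma D}\,\eta_vs_{av}$. For the first, use the moment bound in (11) and (14). For the second, use the deterministic bound in (11) and (15). For the third, use (16). The second sum therefore has norm at most $C\eta\varepsilon\sqrt{\Gamma D}\,\Omega$. Adding the two bounds proves the claim for $\rho$.

**Efficiency.** The tangent space is the orthogonal sum, over $v$, of functions $z(U_v,X_v)$ with conditional mean zero given $U_v$. For bounded $z$, the derivative of $\Theta$ along $k_v(1+uz)$ at $u=0$ is

$$\sum_a\lambda_a\nu^a[G_{av}z]=\mathbb E_P[\gamma_vz].$$

Also $\int\gamma_v\,dK_v=0$. Thus $\sum_v\gamma_v$ is a gradient lying in the tangent space. It equals $\varphi$ when $\zeta=0$. □

### B.4 Gain from Network Averaging

Let $\Lambda_{vw}$ be the supremum of the total variation distance between $K_v(\cdot\mid h)$ and $K_v(\cdot\mid h')$ over histories differing only at $w<v$. Set $\Lambda_{vw}=0$ for $w\ge v$. The following is the usual Dobrushin coupling argument.

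**Lemma B.4** (Scale under contraction). *Suppose outcomes lie in $[0,1]$, policy probabilities do not depend on history, and $\|\Lambda\|_{\mathrm{op}}<1$. Every network value has*

$$\Omega\le N^{-1/2}(1-\|\Lambda\|_{\mathrm{op}})^{-1}.$$

*Proof.* Change $X_v$ and couple each later transition maximally. The vector $z$ of disagreement probabilities satisfies $z\le\mathbf e_v+\Lambda z$, where $\mathbf e_v$ is a coordinate vector. Since $\Lambda$ is nonnegative and strictly triangular, $z\le(I-\Lambda)^{-1}\mathbf e_v$. The entry for $Y_{i,t}$ bounds $|G_{iv}|$. Thus, coordinatewise, $\omega\le N^{-1}(I-\Lambda^\top)^{-1}\mathbf 1_t$, where $\mathbf 1_t$ indicates the $N$ outcomes at time $t$. Take Euclidean norms. □

### B.5 Proofs of the Corollaries

*Proof of Corollary 5.1.* Iterated conditioning shows that every parent configuration has probability at least $\kappa^\Delta$. We may therefore take $D=\kappa^{-\Delta}$ and $B=1/(2\kappa)$. The dictionary spans every function of $U_v$, so $\eta=\zeta=0$.

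For (a), apply Theorem 4.1 with $p=\ell$ and $\Omega\le1/2$. A variable exceeds $e$ times its $L_\ell$ norm with probability at most $e^{-\ell}$. The $8NT$ bounds therefore fail on $\mathcal E$ with total probability at most $\alpha/2$. The sample size condition gives $\Pr(\mathcal E^c)\le\alpha/2$. Averages and contrasts follow by linearity.

For (b), $\varphi=\sum_v\gamma_v(U_v,X_v)$, and every value of $(U_v,X_v)$ has probability at least $\kappa^{\Delta+1}$. Hence

$$\sum_v\|\gamma_v\|_\infty^2\le\kappa^{-\Delta-1}\sigma^2.$$

Azuma's inequality bounds the fourth moment of $\varphi/\sigma$ uniformly, so Lyapunov's central limit theorem applies. Moreover, $\Pr(\mathcal E)\to1$ and $\sqrt R\rho/\sigma=O_p\{\Omega/(\sigma\sqrt R)\}=o_p(1)$. Applying this limit to each independent batch gives a $t_{J-1}$ limit for Student's statistic.

For (c), let $v$ index $Y_{i,t}$. No other outcome at time $t$ depends on it, so

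$$\mathbb E\gamma_v^2=\lambda_i^2\sum_u\frac{\nu^i(U_v=u)^2}{P(U_v=u)}\operatorname{Var}(X_v\mid U_v=u)\ge\lambda_i^2\kappa(1-\kappa).$$

Thus $\sigma^2\ge\kappa(1-\kappa)$ for a focal value and $\sigma^2\ge\kappa(1-\kappa)/N$ for a network value. Combine these bounds with (3) and Lemma B.4. □

*Proof of Corollary 5.2.* Iterated conditioning on rectangles shows that each parent vector has density bounded above and below under $P$, relative to the product uniform measure. Its density is also bounded above under every regime. Hence $\Gamma=O(1)$.

Divide each continuous parent's range into $J=\lfloor(R/\log^2R)^{1/q}\rfloor$ equal intervals. On each resulting cell, and for each configuration of binary parents, use polynomials of degree less than $\beta$. If $v$ has $q_v$ continuous parents, its leverage is $O(J^{q_v})$ and each cell has probability $O(J^{-q_v})$. Cauchy–Schwarz within a cell then bounds $\Pi_v$ in supremum norm by a constant.

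Taylor approximation now gives $\eta\le C\sqrt nJ^{-\beta}=o(R^{-1/2})$. Also $D=O(R/\log^2R)$, so $\varepsilon\sqrt D\to0$ for $p=2$ and $\Pr(\mathcal E)\to1$. Both $\mathfrak B$ and $\rho$ are $o_p(\Omega R^{-1/2})$ by Theorem 4.1. □

## C PROOF OF THE SAMPLE COMPLEXITY THEOREM

### C.1 Upper Bound

Use a zero pilot. Then $\eta=0$, $B=5$, and $\Omega\le1/2$. For $R\ge CD$, (7) bounds the risk of the clipped estimator by

$$C\sqrt{D/R}+2N^3e^{-R/(8D)}.$$

This is at most $\xi$ when $R\ge C'D(\xi^{-2}+\log N)$.

### C.2 A Family of Networks

Put $j=\lfloor\log_2(2D/5)\rfloor$, so $D/5\le2^j\le2D/5$. Partition the units into $j$ switches, $3^h\le N/4$ leaves, and at least $N/2$ readers. Variables not specified below are independent fair coins.

Let $A$ indicate that all switches are treated at time zero. At time one, leaf $l$ has treatment probability $\pi_l\in[2/5,3/5]$ if $A=1$. Its outcome probability is $\mu_l\in[1/4,3/4]$ if $AZ_{l,1}=1$. In the remaining cases, these probabilities are $1/2$.

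During the next $h$ steps, outcomes hosted by leaf units compute a ternary majority tree on the time-one leaf outcomes. Each gate flips its result independently with probability $0.1$. At $t=h+2$, every reader's outcome copies the root, again with flip probability $0.1$.

Use indicators of $A$ for leaf treatments, of $AZ_{l,1}$ for leaf outcomes, and of the inputs for gates and readers. Their leverage is at most $\max\{1000,\tfrac52\,2^j\}\le D$.

Each focal regime treats all other units before $t$. For a reader, it makes the leaf outcomes independent Bernoulli variables with means $\mu_l$. Every other focal value equals $1/2$.

### C.3 The Accuracy Term

Take $h=0$, $\pi_1=1/2$, and $\mu_1=1/2\pm6\xi$. The two network values differ by at least $\tfrac12(0.8)(12\xi)=4.8\xi$. The Kullback–Leibler divergence between the samples is at most $22(6\xi)^2R2^{-j-1}$.

For $R\le cD\xi^{-2}$, Pinsker's inequality bounds their total variation distance by $1/2$. The two absolute-error risks then sum to at least $2.4\xi$, so one exceeds $\xi$.

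### C.4 The Logarithmic Term

Take $M=\lfloor\log_3(N/4)/40\rfloor$ and $h=40M$. For large $N$, we have $M\ge1$ and $h+3\le T$.

**Matched priors.** Set $x_i=2/5+i/(5M)$ for $i=0,\dots,M$. Let $Q_+$ and $Q_-$ place mass $2^{1-M}\binom Mi$ on $x_i$ for even and odd $i$, respectively. An $M$th finite difference annihilates polynomials of degree below $M$, so the corresponding moments agree. In contrast,

$$Q_+[1/x]-Q_-[1/x]=\frac{2^{1-M}M!(5M)^{-M}}{\prod_{i=0}^Mx_i}\ge2(10e)^{-M}.$$

Let $c_\star=(Q_+[1/x]+Q_-[1/x])^{-1}\in[1/5,3/10]$. Draw the $\pi_l$ independently from $Q_\pm$, and set $\mu_l=c_\star/\pi_l\in[1/3,3/4]$. The prior means of $\mu_l$ are $(1\pm u_0)/2$, where $u_0\ge0.4(10e)^{-M}$.

**The samples are close.** A trajectory with $A=0$ has likelihood free of these parameters. When $A=1$, leaf $l$ contributes $(1-\pi_l)/2$, $c_\star$, or $\pi_l-c_\star$. Each factor is affine in $\pi_l$. The two mixture likelihoods therefore coincide whenever fewer than $M$ trajectories have $A=1$. By Markov's inequality, their total variation distance is at most $R2^{-j}/M$.

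**The values are separated.** Under a reader's regime and either prior, leaf outcomes are marginally independent with means $(1\pm u_0)/2$. One majority layer maps $u$ to $1.2u-0.4u^3$. This map is odd, increasing on $[0,1]$, and at least $1.1u$ on $[0,1/2]$. The root's means are consequently $(1\pm u_h)/2$, where

$$u_h\ge\min\{1/2,\;0.4(1.1^{40}/(10e))^M\}=1/2.$$

The prior means of $\Psi_t^g$ thus differ by at least $\tfrac12(0.8)(0.5)=0.2$.

We may restrict estimators to $[0,1]$. If $R\le2^jM/10$, an estimator's expectations under the two mixtures differ by at most $0.1$. Its two Bayes risks then sum to at least $0.1$, so its worst-case risk is at least $0.05>\xi$.

Hence $R^\star\ge cD\log N$. Together with Appendices C.1 and C.3, this proves Theorem 5.3. □
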